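# The Exact Resolution Limit: Separating Diffusion from Lévy Jumps with Sparse Noisy Sample Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much of the noise driving a linear Lévy-driven stochastic differential equation can be recovered from $n$ independent paths, each observed with error at $r\ge2$ random times, where $\log r=o(\log n)$. The time-varying drift, diffusion coefficient and jump measure are unknown, as are the initial law and the error law. We find an explicit cutoff frequency. Below it, the local Lévy exponent can be estimated with polynomial accuracy. Above it, there are changes of the exponent that no test detects. This yields the exact asymptotic minimax risks of the diffusion coefficient, the jump variance and the jump density for finite jump activity, and the minimax rates of the first two for infinite activity. The cutoff is set by rare paths whose observation times cluster. It has two phase transitions, at $r\asymp\log n/\log\log n$ and at $r\asymp\log^2n$.

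## 1. Introduction

A stochastic differential equation (SDE) with Lévy noise describes a system subject to both continuous fluctuations and sudden shocks (see [1]). One usually fits such a model in order to tell the two apart. When a path is recorded at high frequency, this can be done by looking for large increments. In longitudinal and functional data (see [18]), each of many paths is seen only a few times and with error, so individual jumps are not visible. The present work determines how far the separation is still possible.

### 1.1. The stochastic model

We consider

$$dX(t)=\mu(t)X(t)\,dt+\sigma(t)\,dW(t)+\int_{\mathbb R}x\,\widetilde{\mathcal N}(dt,dx),\qquad t\in[0,1].\tag{1.1}$$

Here,

- $\mu$ and $\sigma$ are deterministic, and $W$ is a standard Brownian motion;
- $\widetilde{\mathcal N}$ is a compensated Poisson random measure with intensity $\nu_t(dx)\,dt$, where $\nu_t(\{0\})=0$;
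- $X(0)$, $W$ and $\widetilde{\mathcal N}$ are independent.

The noise at time $t$ is characterized by its *local exponent*

$$\psi_t(z)=\tfrac12\sigma^2(t)z^2+\int(1-e^{\mathrm izx}+\mathrm izx)\,\nu_t(dx).$$

We call $\Xi(t)=\int x^2\nu_t(dx)$ the *jump variance*. For independent copies $X_1,\dots,X_n$ of $X$, we observe times $T_{ij}$ and values

$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i\le n,\quad j\le r.\tag{1.2}$$

**A remark on the jump measure.** A jump term $\int_{|y|\le1}\xi(t,y)\tilde\eta(dt,dy)$ with deterministic amplitude $\xi$, as in [13], is of the form (1.1). Then $\nu_t$ is the image of the Lévy measure on $\{|y|\le1\}$ under $\xi(t,\cdot)$.

Mohammadi, Santoro and Panaretos [16] estimated $\mu$ and $\sigma$ from the data (1.2) when there are no jumps. Aue, Hörmann and Ofner [2] studied minimax rates for sparsely sampled Gauss–Markov processes. Jumps were brought into the problem by Jha, Dhar and Panda [13], whose paper is our starting point. They seek separate estimates of the diffusion and jump coefficients from the mean and covariance functions. These functions, however, involve the noise only through $\sigma^2+\Xi$. Indeed, the two displays defining $\widehat\sigma_T^2$ and $\widehat\xi^2$ in [13, Section 4.1] are rearrangements of one equation. The separation problem is therefore not resolved there.

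For a Lévy process with a Brownian part, observed without error at equidistant times, logarithmic rates are known [11, 17]. Kappus [14] treats irregular deterministic times. Jacod and Reiß [12] and Bull [4] treat one path observed at high frequency. To our knowledge, neither a consistent separation procedure for an unknown jump measure nor a corresponding lower bound has been published for the scheme (1.2).

### 1.2. Novelties and technical challenges

Let $\bar\sigma$ be an upper bound for $|\sigma|$, and let $\varrho$ be the error level, as specified in Section 2. Put

$$L=\log n,\qquad r_0=\frac{L}{2\log L},\qquad \lambda(v)=\log\Big(1+\frac{\bar\sigma^2v^2}{r}\Big),\qquad I(u)=4\varrho\int_0^u\sqrt{\lambda(v)}\,dv.$$

The **resolution limit** $u_n>0$ is defined by

$$u_n^2=\frac{\lfloor r^2/4\rfloor}{r\varrho^2}\,(L-r\log L)\quad\text{if } r\le r_0,\qquad\qquad I(u_n)=L\quad\text{if } r>r_0.\tag{1.3}$$

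Theorem 5.1 shows that $\psi_t(z)$ can be estimated with error $n^{-\delta}$ for $|z|\le(1-\varepsilon)u_n$. It also exhibits a class of models that cannot be told apart once their exponents agree on $|z|\le(1+\varepsilon)u_n$.

Theorem 5.2 deduces exact minimax risks. For example, if the jump intensity is at most $\Lambda$, the minimax mean absolute error for $\sigma^2(t)$ is asymptotic to $2\Lambda/u_n^2$. This gives the following three regimes.

| Observations per path | Asymptotic minimax risk for $\sigma^2(t)$ |
|---|---|
| $2\le r=o(L/\log L)$ | $\dfrac{2\Lambda\varrho^2\,r}{\lfloor r^2/4\rfloor\,L}$ |
| $r_0\le r=o(L^2)$ | $\dfrac{32\Lambda\varrho^2\log(L^2/r)}{L^2}$ |
| $r/L^2\to\infty$, $\ \log r=o(L)$ | $\dfrac{4\Lambda\varrho\bar\sigma}{\sqrt r\,L}$ |

Formula (1.3) also covers both crossovers. The familiar sparse-to-dense transition of functional data analysis occurs when $r$ is a power of $n$ (see [6]). The two transitions here occur much earlier.

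**Technical challenges.** There are three main difficulties.

- The highest visible frequencies are carried by a vanishing fraction of the paths. Finding the best cluster of observation times is a large deviation problem.
- The characteristic function of a cluster has an unknown phase that depends on the observation times, so averaging over clusters can cancel the signal. We remove the phase recursively, from low to high frequencies, in such a way that errors add rather than multiply.
- The exact constant requires a Hellinger bound in dimension $r$ that loses only a power of $r$. We obtain it by reduction to dimension two.

Several ingredients are borrowed. Reading $\sigma^2$ from high frequencies appears in [3, 12], and lower bounds from exponents that agree on an interval appear in [12]. Trigonometric functions of weighted noisy increments are used in [4]. In [8, 14], information is measured by a sum of squared characteristic functions, and [14] estimates the corresponding weights iteratively. We estimate the error law from near-replicates, following [7], and use the heavy-tailed $\chi^2$ argument of [10]. Exact constants in bias-dominated deconvolution go back to [5]. The role of rare point configurations is analogous to that in [9].

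### 1.3. Organization of the Article

Section 2 gives the assumptions. Section 3 derives the identifying relation and solves the variational problem behind (1.3). Section 4 constructs the estimators. Section 5 states the main results and derives the minimax risks. Section 6 proves Theorem 5.1.

## 2. Mathematical Framework and Preliminaries

**Assumptions.** Fix $\bar\sigma,\varrho,\Lambda>0$, $M\ge2$, $\beta\in[0,2)$, $\gamma\in(0,1]$ and an even integer $\alpha\ge4$. For all $s,t\in[0,1]$ we require the following.

**(A1)** (Drift and initial value.) $|\mu(t)|\le M$, $\ |\mathbb EX(0)|\ge1/M$ and $\mathbb E|X(0)|^\alpha\le M$.

**(A2)** (Size of the noise.) $\sigma^2(t)\le\bar\sigma^2$, $\ \int|x|^\beta\nu_t(dx)\le\Lambda$ and $\int|x|^\alpha\nu_t(dx)\le M$.

**(A3)** (Regularity in time.) $|\psi_t(z)-\psi_s(z)|\le M|t-s|^\gamma(1+z^2)$ for all $z$.

For $\beta=0$, (A2) says that the jump intensity is at most $\Lambda$. A nonvanishing mean is also required in [13, 16]. Assumption (A3) holds for some $M$ if $\sigma^2$ is $\gamma$-Hölder and $t\mapsto\xi(t,\cdot)$ is $\gamma$-Hölder in $L^2$ of the Lévy measure.

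The mean $m(t)=\mathbb EX(t)=m(0)\exp\int_0^t\mu$ is Lipschitz and bounded away from zero. Moreover,

$$|\psi_t'(z)|\le C|z|,\qquad 0\le2\operatorname{Re}\psi_t(z)-\sigma^2(t)z^2\le4\Lambda|z|^\beta,\qquad \mathbb E(X(t)-X(s))^2\le C|t-s|.\tag{2.1}$$

The middle bound uses $1-\cos y\le2|y|^\beta$.

Constants $c,C>0$ depend only on fixed quantities. We write $O^*(x)$ for a term bounded by $n^{o(1)}x$, where the factor $n^{o(1)}$ is deterministic and uniform over all parameters and grid points.

### 2.1. Two auxiliary functions

Write $\mathcal Ff(z)=\int e^{\mathrm izx}f(x)\,dx$. The function

$$F(x)=\Big(\frac{\sin(x/\alpha)}{x/\alpha}\Big)^\alpha\in[0,1]$$

is the characteristic function of a symmetric random variable $\zeta$ with $|\zeta|\le1$, namely a sum of $\alpha$ independent uniform variables.

Let $g$ be the probability density proportional to the convolution $F^2*(1+x^2)^{-\alpha}$. It is even, and

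$$g(x)\asymp(1+x^2)^{-\alpha},\qquad \mathcal Fg(z)=0\ \text{ for }|z|\ge2.\tag{2.2}$$

Put $g_0(x)=a_0\,g(a_0(x-1))$, with $a_0$ so large that $g_0$ is an admissible initial density under (A1).

### 2.2. Measurement Scheme

The paths, times and errors in (1.2) are mutually independent.

**(A4)** For each $i$, the times $T_{i1}<\dots<T_{ir}$ are the order statistics of $r$ independent uniform variables on $[0,1]$. Here $r=r(n)\ge2$ and $\log r=o(\log n)$.

**(A5)** The $U_{ij}$ are i.i.d. and symmetric. Their unknown characteristic function satisfies $\phi(w)\ge e^{-\varrho^2w^2/2}$.

A known positive Hölder design density reduces to (A4) by a time change, which preserves the form of (1.1).

Assumption (A5) implies $\mathbb EU_{ij}^2\le\varrho^2$. By Jensen's inequality, it holds for every normal scale mixture of variance at most $\varrho^2$. This includes normal, Laplace, Student and contaminated normal errors.

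Let $\Theta$ be the set of all parameters $\theta=(\mu,\sigma,(\nu_t),\text{law of }X(0),\phi)$ satisfying (A1)–(A3) and (A5).

### 2.3. Methodology

**Definition 2.1.** A *profile* of length $K\in\{2,\dots,r\}$ is a sequence $v=(v_0,\dots,v_K)$ with $v_0=v_K=0$ that is first nondecreasing and then nonincreasing. Its *height* is $\max_k v_k$ and its *steps* are $w_k=v_{k-1}-v_k$. Its *cost* is

$$J(v)=D(v)+\sum_{k=1}^{K-1}\lambda(v_k),\qquad\text{where}\quad D(v)=\varrho^2\sum_{k=1}^Kw_k^2 .$$

We write $J_*(u)$ for the least cost of a profile of height $u$.

To motivate this, let $\mu=0$ and combine $K$ consecutive observations with weights $w_k$. The characteristic function of the combination probes the $k$-th increment of $X$ at frequency $v_k$. Normal errors multiply its squared modulus by $e^{-D(v)}$. A time gap $\Delta$ multiplies it by about $e^{-\bar\sigma^2v_k^2\Delta}$, which averages to $e^{-\lambda(v_k)}$ when $\Delta$ is exponential with rate $r$.

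Thus $n$ paths should reveal frequency $u$ precisely when $J_*(u)<\log n$. The rest of the article proves this.

## 3. Deterministic Relations for Parameter Identification

Fix $t_0\in(0,1)$, and put $a(s)=m(t_0)/m(s)$ and $\Psi_s(z)=\psi_s(a(s)z)$. Then $\Psi_{t_0}=\psi_{t_0}$. By (A3) and (2.1),

$$|\Psi_s'(z)|\le C|z|,\qquad|\Psi_t(z)-\Psi_s(z)|\le C|t-s|^\gamma(1+z^2).\tag{3.1}$$

**Proposition 3.1.** *Let $0<s_1<\dots<s_K\le1$ and $c_1,\dots,c_K\in\mathbb R$, and put $c(s)=\sum_{k:s_k\ge s}c_k$. Then*

$$\mathbb E\exp\Big(\mathrm i\sum_kc_k\,a(s_k)X(s_k)\Big)=\mathbb Ee^{\mathrm ic(0)a(0)X(0)}\ \exp\Big(-\int_0^1\Psi_s(c(s))\,ds\Big).$$

*Proof.* Since $a'=-\mu a$, the process $Z=aX$ satisfies $dZ=a\sigma\,dW+a\int x\,\widetilde{\mathcal N}(dt,dx)$. The sum equals $c(0)Z(0)+\int c\,dZ$. Apply the Lévy–Khintchine formula to this integral, whose integrand is deterministic. ∎

If the $c_k$ are the steps of a profile $v$, then $c(s)=v_k$ on $(s_k,s_{k+1}]$ and $c(s)=0$ elsewhere, so the initial law drops out. We denote this step function by $v_{\mathbf s}$, where $\mathbf s=(s_1,\dots,s_K)$.

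In the next three proofs, different ranges of $r$ may be treated separately by passing to subsequences.

**Lemma 3.2.** *We have $c\sqrt r\,L\le u_n^2\le C(L^2+r)$ and $\lambda(2u_n)=O(\log L)$. In particular, $u_n\to\infty$ and $u_n=n^{o(1)}$. Moreover:*

- *if $r_0<r=o(L^2)$, then $u_n^2\sim L^2/(16\varrho^2\log(L^2/r))$, and $\lambda(xu_n)\sim\log(L^2/r)$ for each fixed $x>0$;*
- *if $r/L^2\to\infty$, then $u_n^2\sim\sqrt r\,L/(2\varrho\bar\sigma)$.*

*Proof.* For $r\le r_0$ we have $u_n^2\asymp rL$, which suffices. For $r>r_0$, the number $y_n=\bar\sigma u_n/\sqrt r$ solves

$$\Phi(y_n)=\frac{\bar\sigma L}{4\varrho\sqrt r},\qquad\text{where}\quad\Phi(y)=\int_0^y\sqrt{\log(1+x^2)}\,dx .$$

The bounds follow from $c(y-1)\le\Phi(y)\le y^2/2$. The equivalences follow from $\Phi(y)\sim y\sqrt{2\log y}$ at infinity and $\Phi(y)\sim y^2/2$ at zero. ∎

**Proposition 3.3.** *For $\varepsilon\in(0,1)$, we have $J_*((1+\varepsilon)u_n)\ge(1+\varepsilon-o(1))L$.*

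*Proof.* Let $v$ have height $v_p=u=(1+\varepsilon)u_n$.

*Case $r>r_0$.* We use the inequality familiar from the theory of phase boundaries [15]:

$$2\varrho\Big|\int_{v_{k-1}}^{v_k}\sqrt\lambda\,\Big|\le\varrho^2w_k^2+\lambda(v_{k-1}\vee v_k).$$

Summing over $k$ gives $I(u)\le J(v)+\lambda(u)$. Since $I$ is convex and $I(0)=0$, we have $I(u)\ge(1+\varepsilon)L$. Lemma 3.2 gives $\lambda(u)=o(L)$, and the claim follows.

*Case $r\le r_0$.* We may assume that $r\log L/L\to c_0\in[0,\frac12]$. By the Cauchy–Schwarz inequality,

$$D(v)\ge\varrho^2u^2\Big(\frac1p+\frac1{K-p}\Big)\ge\frac{\varrho^2u^2r}{\lfloor r^2/4\rfloor}=(1+\varepsilon)^2(L-r\log L).$$

This settles the case $c_0=0$.

If $c_0>0$, fix $\eta>0$ with $(1-\eta)(1+\varepsilon)>1$. Let $k$ be the number of entries exceeding $\eta u$, and put $x=(k+1)/r\in(0,1]$. The same inequality, applied to $(v-\eta u)_+$, gives $D(v)\ge4\varrho^2(1-\eta)^2u^2/(k+1)$. Also $\lambda(\eta u)\sim\log L$. Hence

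$$\frac{J(v)}L\ge\frac{A_n}x+c_0x-o(1),\qquad\text{where}\quad A_n\to(1-\eta)^2(1+\varepsilon)^2(1-c_0)>c_0 .$$

For large $n$, the function $A_n/x+c_0x$ is smallest at $x=1$. Letting $\eta\to0$ gives the asymptotic lower bound $(1+\varepsilon)^2(1-c_0)+c_0\ge1+\varepsilon$. ∎

Write $R(y)=r+\bar\sigma^2y^2$, so that $R(y)/r=e^{\lambda(y)}$.

**Proposition 3.4.** *Let $\varepsilon\in(0,1)$ and $u=(1-\varepsilon)u_n$. For large $n$ there is a profile $v$ of height $u$, with nonzero steps, such that:*

(a) $J(v)\le(1-\varepsilon/3)L$;

(b) $K^2/r=o(L)$ *and* $\ell\log(4K)\to0$, *where* $\ell=\sum_{k=1}^{K-1}1/R(v_k)$;

(c) *the largest $|w_k|$ occurs at least twice, unless $r=3$, in which case $v=(0,u,u/2,0)$.*

*Proof.* Suppose that, on each side of the peak and excluding it, the $k$-th positive entry counted from the end is at least $kh_0$. Comparison with an integral then gives

$$\ell\le\frac{\pi}{\bar\sigma h_0\sqrt r}+\frac1{R(u)}.\tag{3.2}$$

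*Case $r\le r_0$.* Take $K=r$. Rise to $u$ in $\lfloor r/2\rfloor$ equal steps and descend in $\lceil r/2\rceil$ equal steps. Then (c) holds, and

$$J(v)\le(1-\varepsilon)^2(L-r\log L)+r(\log L+C)\le(1-\varepsilon/2+o(1))L .$$

Further, $K^2/r=r=o(L)$. With $h_0=u/r$, (3.2) gives $\ell=O(L^{-1/2})$, and (b) follows.

*Case $r>r_0$.* Put $\eta=\varepsilon/2$ and $h(y)=\varrho^{-1}\sqrt{\lambda(y\vee\eta u)}$. Set $v_{k+1}=\min(u,v_k+h(v_k))$ until $u$ is reached, and descend symmetrically. Then (c) holds. Every ascending step except possibly the last satisfies

$$\varrho^2(v_{k+1}-v_k)^2+\lambda(v_k)\le2\varrho\int_{v_k}^{v_{k+1}}\sqrt{\lambda(y\vee\eta u)}\,dy .$$

Since $\lambda$ is increasing and $I$ is convex,

$$J(v)\le4\varrho\int_0^u\sqrt{\lambda(y\vee\eta u)}\,dy+5\lambda(u)\le\frac{I(u)}{1-\eta}+o(L)\le(1-\varepsilon/2+o(1))L .$$

With $h_0=h(0)$, we have $h_0\ge c\min(1,u/\sqrt r)$ and $K\le2+2u/h_0$. We check that $K\le r$ and $K^2/r=o(L)$.

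- If $r\le L^{3/2}$, Lemma 3.2 gives $K\le(1-\varepsilon+o(1))L/(2\log(L^2/r))$. The function $r\log(L^2/r)$ increases on this range, so it is at least $r_0\log L=L/2$. Hence $K\le r$, and $K^2/r\le K=o(L)$.
- If $r>L^{3/2}$, then $K\le C(L+\sqrt r)$, and both claims follow.

Finally, $h_0\sqrt r\ge cr^{1/4}$ by Lemma 3.2. So (3.2) gives $\ell\log(4K)\le Cr^{-1/4}\log(4r)\to0$. ∎

## 4. Estimation of the Exponent, Diffusion Coefficient and Jump Measure

Fix $\varepsilon\in(0,1)$ and $\tau\in(0,\frac12)$. Take $u,v,K,\ell$ from Proposition 3.4, and put

$$b=1/\lceil n^{\varepsilon/40}\rceil,\qquad\delta=\gamma\varepsilon/50 .$$

Split the paths into groups $0,\dots,r-1$, each of size $n'=\lfloor n/r\rfloor$. Ratios with zero denominator are set to zero.

**The mean and the error law.** These are estimated from group 0. Partition $[0,1]$ into bins of length $b^2$, and on each bin set

$$\widehat m=\frac1{n'rb^2}\sum_{i,j}Y_{ij}\mathbf 1\{T_{ij}\text{ lies in the bin}\}.$$

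Next put

$$\widehat\chi_2(w)=\frac1{n'}\sum_i\frac{\mathbf 1\{T_{i2}-T_{i1}\le b^2\}}{\mathbb P(T_{i2}-T_{i1}\le b^2)}\cos\big(w(Y_{i2}-Y_{i1})\big).$$

If $r\ne3$, let $\widehat\phi=|\widehat\chi_2|^{1/2}$. If $r=3$, define $\widehat\chi_3$ in the same way from the event $\{T_{i3}-T_{i1}\le b^2\}$ and the contrast $Y_{i1}-(Y_{i2}+Y_{i3})/2$. In that case let $\widehat\phi(w)=\widehat\chi_3(w)/\widehat\chi_2(w/2)$.

**The grids.** Fix $t_0\in(\tau+b\mathbb Z)\cap[\tau,1-\tau]$, and put $\widehat a(s)=\widehat m(t_0)/\widehat m(s)$. Let $\mathcal Z$ consist of the positive entries of $v$ and the multiples of $b$ in $(0,u]$. The *rank* of $z\in\mathcal Z$ is the number of distinct entries of $v$ smaller than $z$. It lies between $1$ and $r-1$. Put

$$\kappa(y)=\frac{\log(4K)}{R(y)},\qquad\omega(z)=\sum_{k:\,v_k\ge z}\big(\kappa(v_k)+2b\big).$$

By Proposition 3.4(b), $\max_{z\in\mathcal Z}\omega(z)\to0$.

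Set $\widehat\Psi_s(0)=0$. For $z\in\mathcal Z$, we define $\widehat\Psi_t(z)$ on the window $|t-t_0|\le\omega(z)$ by induction on the rank of $z$. It suffices to do so for $t\in t_0+b\mathbb Z$. Other times are rounded to this grid in the direction of $t_0$.

**The clusters.** Fix such $z$ and $t$. Replace the block of entries of $v$ that are at least $z$ by the single entry $z$. This gives a profile $y=(y_0,\dots,y_{K'})$ with peak $y_p=z$. Its steps are no larger in modulus than the corresponding steps of $v$, so $J(y)\le J(v)$.

Let $Q=[t-2b,t+b]$ and $\mathcal I=\{1,\dots,K'-1\}\setminus\{p\}$. For $\iota\in\{0,1\}$, take independent variables as follows:

- $s_p$ is uniform on $(t-b-\iota b,\ t-\iota b)$;
- $s_{p+1}$ is uniform on $(t,t+b)$;
- $x_k$ is exponential with rate $R(y_k)$, for $k\in\mathcal I$.

Complete the vector $\mathbf s=(s_1,\dots,s_{K'})$ by

$$s_k=t-2b-(x_k+\dots+x_{p-1})\quad(k<p),\qquad s_{k+1}=t+b+(x_{p+1}+\dots+x_k)\quad(k>p).$$

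Thus $x_k$ is the length of $(s_k,s_{k+1}]\setminus Q$.

Let $\mathcal A$ be the event that $x_k\le\kappa(y_k)$ for all $k\in\mathcal I$ and $\sum_kx_k\le4\ell$. A union bound and Markov's inequality give $\mathbb P(\mathcal A)\ge\frac12$. The law of $\mathbf s$ restricted to $\mathcal A$ has a density $q_\iota$, which on its support equals

$$q_\iota(\mathbf s)=b^{-2}\prod_{k\in\mathcal I}R(y_k)e^{-R(y_k)x_k}.$$

For the actual observation times and any $f\ge0$,

$$\mathbb E\sum_{j=0}^{r-K'}f(T_{i,j+1},\dots,T_{i,j+K'})=\int f(\mathbf s)\Pi(\mathbf s)\,d\mathbf s,\qquad\Pi(\mathbf s)=\frac{r!}{(r-K')!}(1-s_{K'}+s_1)^{r-K'},\tag{4.1}$$

where the integral is over increasing vectors. Indeed, $K'$ of the points are consecutive exactly when the others avoid $[s_1,s_{K'}]$.

**The recursion.** Using the group whose number is the rank of $z$, define

$$S_\iota=\frac1{n'}\sum_i\sum_{j=0}^{r-K'}\frac{q_\iota(\mathbf s)}{\Pi(\mathbf s)}\ \prod_{k=1}^{K'}\frac{e^{\mathrm i\widehat w_kY_{i,j+k}}}{\widehat\phi(\widehat w_k)}\ \exp\Big(\int_{Q^c}\widehat\Psi_s(y_{\mathbf s}(s))\,ds\Big).\tag{4.2}$$

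In each term, $\mathbf s=(T_{i,j+1},\dots,T_{i,j+K'})$ and $\widehat w_k=(y_{k-1}-y_k)\widehat a(s_k)$. Terms with $q_\iota(\mathbf s)=0$ are omitted. Then set

$$\widehat\Psi_t(z)=\widehat\Psi_t(y_{p-1})+\frac1b\Big(1-\frac{S_1}{S_0}\Big).\tag{4.3}$$

Every value of $\widehat\Psi$ used here is already defined. For $k\in\mathcal I$, the entry $y_k$ has lower rank than $z$. Also, when $q_\iota(\mathbf s)>0$, every $s\in(s_k,s_{k+1}]$ satisfies $|s-t|\le\omega(y_k)-\omega(z)$, so it lies in the window of $y_k$. In particular, all times involved are within $o(1)$ of $t_0$.

### 4.1. The Estimators

Put $\widehat\psi_{t_0}(z)=\widehat\Psi_{t_0}(z)$. Extend this to $[\tau,1-\tau]\times[-u,u]$ by nearest grid points and by $\widehat\psi_t(-z)=\overline{\widehat\psi_t(z)}$. Then project the values onto the disc of radius $u^3$, which contains the true values for large $n$. This construction does not use $\beta,\gamma,\Lambda$ or $M$.

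*Diffusion and jump variance estimators.* With $z_n=n^{-\delta/4}$, define

$$\widehat\sigma^2(t)=\frac{2\operatorname{Re}\widehat\psi_t(u)}{u^2}-2\Lambda u^{\beta-2},\qquad\widehat\Xi(t)=\frac{2\operatorname{Re}\widehat\psi_t(z_n)}{z_n^2}-\widehat\sigma^2(t),\tag{4.4}$$

projected onto $[0,\bar\sigma^2]$ and $[0,\Lambda+M]$, respectively.

*Jump density estimator.* Let $\Gamma:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1+\varepsilon,1-\varepsilon]$, and zero outside $[-1,1]$. Define

$$\widehat f_t(x)=-\frac1{2\pi}\int e^{-\mathrm izx}\,\Gamma(z/u)\,\widehat\psi_t(z)\,dz.\tag{4.5}$$

## 5. Main Results: The Resolution Limit and the Exact Minimax Risks

Throughout, (A4) holds and $n\to\infty$.

**Theorem 5.1.** *Let $\varepsilon\in(0,1)$ and $\tau\in(0,\frac12)$.*

(i) *With $\delta=\gamma\varepsilon/50$, for all large $n$,*

$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big(\sup_{\tau\le t\le1-\tau}\ \sup_{|z|\le(1-\varepsilon)u_n}|\widehat\psi_t(z)-\psi_t(z)|>n^{-\delta}\Big)\le n^{-\delta}.$$

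(ii) *Let $\theta_n^+,\theta_n^-\in\Theta$ have $\mu=0$, initial density $g_0$, errors $N(0,\varrho^2)$, and time-independent coefficients $(\sigma_n^\pm,\nu_n^\pm)$. Suppose that $\sigma_n^\pm\to\bar\sigma$, and that $\nu_n^+(dx)\ge c_ng(x)\,dx$ for some $c_n\in(0,1]$ with $c_n=n^{-o(1)}$. If the two exponents agree on $|z|\le(1+\varepsilon)u_n$, then the total variation distance between the two laws of the entire data set tends to zero.*

The proof is given in Section 6. Since $u_n\to\infty$, part (i) shows in particular that two noisy observations per path identify $\sigma^2(t)$ and $\nu_t$ for every $t\in(0,1)$.

**Theorem 5.2.** *Fix $t\in(0,1)$. The infima below are over all estimators.*

(i) *If $\beta=0$, then*

$$\inf_{\widetilde\sigma^2}\sup_{\theta\in\Theta}\mathbb E_\theta|\widetilde\sigma^2-\sigma^2(t)|\ \sim\ \inf_{\widetilde\Xi}\sup_{\theta\in\Theta}\mathbb E_\theta|\widetilde\Xi-\Xi(t)|\ \sim\ \frac{2\Lambda}{u_n^2}.$$

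(ii) *If $0<\beta<2$, both minimax risks are of exact order $u_n^{\beta-2}$.*

(iii) *Let $\beta=0$ and $B,d>0$. Let $\Theta_d$ be the subset of $\Theta$ on which $\nu_t$ has a density $f_t$ with $\frac1{2\pi}\int|z|^{2d}|\mathcal Ff_t(z)|^2dz\le B^2$. For every nondegenerate compact interval $\mathcal K$ not containing $0$,*

$$\inf_{\widetilde f}\sup_{\theta\in\Theta_d}\mathbb E_\theta\|\widetilde f-f_t\|_{L^2(\mathcal K)}\ \sim\ B\,u_n^{-d}.$$

*Proof.* Choose $\tau<\min(t,1-t)$. For the lower bounds we use Le Cam's two-point inequality: the minimax risk is at least half the distance between two target values, multiplied by one minus the total variation distance between the two data laws.

**Proof of (i) and (ii).**

*Step 1. Upper bound.* By (2.1) and Theorem 5.1(i), the risk of $\widehat\sigma^2(t)$ is at most

$$2\Lambda((1-\varepsilon)u_n)^{\beta-2}+O(n^{-\delta}).$$

The fourth moment of $\nu_t$ is bounded, so $|2\operatorname{Re}\psi_t(z)/z^2-\sigma^2(t)-\Xi(t)|\le Cz^2$. Hence $\widehat\Xi(t)$ obeys the same bound, with remainder $O(n^{-\delta/2})$. The remainders are negligible because $u_n=n^{o(1)}$. Now let $\varepsilon\to0$.

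*Step 2. Lower bound.* For $|y|\le\pi$, the Fourier series of $y^2$ reads

$$y^2=4\sum_{k\ge1}(-1)^{k+1}k^{-2}(1-\cos ky).$$

Replace $y$ by $y+\varepsilon\zeta$, take expectations, and subtract the resulting identity at $y=0$. This gives

$$y^2=4\sum_{k\ge1}(-1)^{k+1}\frac{F(\varepsilon k)}{k^2}(1-\cos ky),\qquad|y|\le\pi-\varepsilon.\tag{5.1}$$

Put $h=(\pi-\varepsilon)/((1+\varepsilon)u_n)$. For $A>0$, let $\nu_{\rm odd}$ put mass $AF(\varepsilon k)/(2k^2)$ at each of $\pm kh$, for odd $k\ge1$. Define $\nu_{\rm even}$ in the same way, with even $k\ge2$. Consider

$$(\sigma^+)^2=\bar\sigma^2,\quad\nu^+=\nu_{\rm even}+L^{-1}g\,dx,\qquad\qquad(\sigma^-)^2=\bar\sigma^2-\tfrac12Ah^2,\quad\nu^-=\nu_{\rm odd}+L^{-1}g\,dx .$$

By (5.1) with $y=hz$, the two exponents agree on $|z|\le(1+\varepsilon)u_n$. Their second derivatives at zero agree, so the jump variances also differ by $Ah^2/2$.

If $\beta=0$, take $A=8(1-\varepsilon)\Lambda/\pi^2$. Since $\sum_{k\text{ odd}}k^{-2}=\pi^2/8$ and the even sum is smaller, both total masses are at most $\Lambda$ for large $n$. If $\beta>0$, take $A=ch^{-\beta}$, with $c$ so small that $\int|x|^\beta d\nu^\pm\le\Lambda$.

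In either case $Ah^2\to0$. Also $\int|x|^\alpha d\nu^\pm\to0$, because $F(\varepsilon k)=O(k^{-\alpha})$. So both models belong to $\Theta$ for large $n$, and Theorem 5.1(ii) applies.

The minimax risks are therefore at least $(1-o(1))Ah^2/4$. For $\beta>0$, this is of order $u_n^{\beta-2}$. For $\beta=0$, the number $u_n^2Ah^2/4$ tends to $2\Lambda$ as $\varepsilon\to0$.

**Proof of (iii).**

*Step 1. Upper bound.* Let $u=(1-\varepsilon)u_n$. The function $-\psi_t$ is the sum of $\mathcal Ff_t$ and a quadratic polynomial with bounded coefficients. The error of (4.5) thus has three parts.

- The polynomial contributes derivatives of a Schwartz function evaluated at $ux$, multiplied by powers of $u$. On $\mathcal K$, these are smaller than every negative power of $u$.
- The estimation error of $\widehat\psi_t$ contributes $O^*(n^{-\delta})$ in expectation.
- The remaining bias is at most $B((1-\varepsilon)u)^{-d}$, by Plancherel's identity.

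Let $\varepsilon\to0$.

*Step 2. Lower bound.* Take $x_0$ in the interior of $\mathcal K$ and put $g_1(x)=g(a_1(x-x_0))$. Choose $a_1$ so large that $\|g_1\|_{L^2(\mathcal K)}\ge(1-\varepsilon)\|g_1\|_2$. Set

$$\widetilde u=(1+\varepsilon)u_n+2a_1,\qquad A=\frac{(1-\varepsilon)\sqrt2\,B}{\widetilde u^{\,d}\|g_1\|_2},\qquad f^\pm(x)=Ag_1(x)(2\pm\cos\widetilde ux).$$

The Sobolev seminorms of $f^\pm$ tend to $(1-\varepsilon)B$. Their masses and $\alpha$-th moments tend to zero, and $f^\pm\ge cAg$.

By (2.2), $\mathcal F(f^+-f^-)$ vanishes on $|z|\le(1+\varepsilon)u_n$. With $\sigma^\pm=\bar\sigma$, the exponents therefore agree there, and Theorem 5.1(ii) applies. By the Riemann–Lebesgue lemma,

$$\tfrac12\|f^+-f^-\|_{L^2(\mathcal K)}\ge((1-\varepsilon)^2-o(1))B\,\widetilde u^{-d}.$$

Let $\varepsilon\to0$. ∎

**Remark 1 (Discussion of Rates).** Formula (1.3) and Lemma 3.2 give the table in Section 1.2. For $r=2$, the risk in (i) is asymptotic to $4\Lambda\varrho^2/\log n$. The alternatives in the lower bound are constant in time. Hence no smoothness assumption in $t$ can yield a uniform polynomial rate for $\sigma^2$ when the jump amplitudes are unspecified.

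For $r\le r_0$, the best cluster uses all observations of a path. In the middle regime, additional observations help very little: passing from $r=L$ to $r=L^{3/2}$ only halves the risk.

**Remark 2 (Random and regular designs).** Suppose instead that consecutive times are $1/r$ apart. We have

$$\varrho^2w_k^2+\frac{\bar\sigma^2(v_{k-1}+v_k)^2}{4r}\ge\frac{\varrho\bar\sigma}{\sqrt r}\,|v_k^2-v_{k-1}^2| .$$

Summing over $k$ shows that the quantity $V(T)$ in (6.6) below is at least $2\varrho\bar\sigma/\sqrt r$. By (6.9), Theorem 5.1(ii) then holds with $u_n^2$ replaced by $\sqrt r\,L/(2\varrho\bar\sigma)$. Thus random times are better than equally spaced ones by an unbounded factor whenever $r\to\infty$ and $r=o(\log^2n)$.

**Remark 3 (Scope).** The results are asymptotic, and the estimators are not tuned for small samples. The case where $r$ is a power of $n$ is not covered. The lower bounds use normal errors and jump measures of unbounded support, with any prescribed finite number of moments. Smaller classes, such as those with a known bound on the jump size, may allow better rates.

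## 6. Proof of Theorem 5.1

### 6.1. Proof of Theorem 5.1 (i)

Put $\eta=\varepsilon/24$ and $\bar w=\sqrt{1+\eta}\,\max_k|w_k|$, where $w_k$ are the steps of $v$. By Proposition 3.4(a),

$$(1+2\eta)J(v)\le(1-\varepsilon/4)L.\tag{6.1}$$

Recall that $n^{-\varepsilon/4}\sim b^{10}$, and that $r$ and $u$ are $n^{o(1)}$.

**Step 1. The preliminary estimators.** We claim that, outside an event of probability $O^*(b)$,

$$\sup_t|\widehat m(t)-m(t)|\le Cb^2,\qquad\sup_{|w|\le\bar w}\Big|\frac{\widehat\phi(w)}{\phi(w)}-1\Big|=O^*(b^2).\tag{6.2}$$

On each bin, $\widehat m$ has bias at most $Cb^2$. By the Cauchy–Schwarz inequality within each path, its variance is at most $C/(n'b^2)$. Chebyshev's inequality and a union bound give the first claim, with failure probability at most $C/(n'b^8)=O^*(b)$.

For the second claim, put $\chi_2(w)=\phi(w)^2$ and $\chi_3(w)=\phi(w)\phi(w/2)^2$. By symmetry of the errors and (2.1),

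$$\mathbb E\widehat\chi_j(w)=\chi_j(w)\big(1+O(w^2b^2)\big).$$

By (A5), Proposition 3.4(c) and (6.1), every value of $\chi_j$ needed for $|w|\le\bar w$ is at least

$$e^{-(1+\eta)D(v)/2}\ge cn^{-1/2}b^{-5}.$$

Let $f=\widehat\chi_j-\mathbb E\widehat\chi_j$. The events defining $\widehat\chi_j$ have probability at least $b^4$, so $\mathbb Ef(w)^2+\mathbb Ef'(w)^2\le C/(n'b^4)$. Since

$$\sup_{|w|\le\bar w}f^2\le f(0)^2+\int_0^{\bar w}(f^2+f'^2),$$

Markov's inequality gives $\sup|f|\le n^{-1/2}b^{-3}$ outside an event of probability $O^*(b^2)$. This proves (6.2).

In Steps 2 and 3, fix $t_0,t,z$ and condition on the groups preceding the one used for $z$. Assume (6.2). Assume also that all estimates $\widehat\Psi$ of lower rank have error at most $1/10$ throughout their windows.

**Step 2. The mean of $S_\iota$.** Condition further on a cluster $\mathbf s$ with $q_\iota(\mathbf s)>0$. For large $n$ we have $\widehat a(s_k)^2\le1+\eta$, so $|\widehat w_k|\le\bar w$.

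Apply Proposition 3.1 with $c_k=\widehat w_k/a(s_k)$. By (6.2), the function $c(s)$ differs uniformly from $y_{\mathbf s}(s)$ by at most $Cb^2u$. Using (3.1) and (6.2) once more,

$$\mathbb E\Big[\prod_k\frac{e^{\mathrm i\widehat w_kY_{i,j+k}}}{\widehat\phi(\widehat w_k)}\ \Big|\ \mathbf s\Big]=\big(1+O^*(b^2)\big)\exp\Big(-\int_0^1\Psi_s(y_{\mathbf s}(s))\,ds\Big).$$

By (4.1), the mean of $S_\iota$ is an integral against $q_\iota$. In the construction of $q_\iota$, the restriction of $y_{\mathbf s}$ to $Q^c$ depends only on $(x_k)$. Its restriction to $Q$ depends only on $(s_p,s_{p+1})$. These two sets of variables are independent, and $\operatorname{Re}\Psi\ge0$. Hence

$$\mathbb ES_\iota=P^{\rm out}P_\iota^{\rm in}+O^*(b^2),\tag{6.3}$$

where, with expectations taken in that construction,

$$P^{\rm out}=\mathbb E\Big[\mathbf 1_{\mathcal A}\exp\int_{Q^c}(\widehat\Psi_s-\Psi_s)(y_{\mathbf s}(s))\,ds\Big],\qquad P_\iota^{\rm in}=\mathbb E\exp\Big(-\int_Q\Psi_s(y_{\mathbf s}(s))\,ds\Big).$$

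The factor $P^{\rm out}$ does not depend on $\iota$. Its exponent has modulus at most $1/10$, and $\mathbb P(\mathcal A)\ge\frac12$, so $|P^{\rm out}|\ge\frac13$.

By (3.1),

$$P_\iota^{\rm in}=1-\mathbb E\int_Q\Psi_t(y_{\mathbf s}(s))\,ds+O^*(b^{1+\gamma})=1+O^*(b).$$

Changing $\iota$ from $0$ to $1$ shifts $s_p$ to the left by $b$. This replaces the value $y_{p-1}$ by $z$ on an interval of length $b$. Therefore

$$P_0^{\rm in}-P_1^{\rm in}=b\big(\Psi_t(z)-\Psi_t(y_{p-1})\big)+O^*(b^{1+\gamma}).\tag{6.4}$$

**Step 3. The variance of $S_\iota$.** For each path, at most one $j$ contributes to (4.2), because a contribution requires $T_{i,j+p}<t<T_{i,j+p+1}$. We bound the three factors in that term.

First, by (A5) and (6.2), the squared modulus of the product is at most $2e^{(1+\eta)D(y)}$.

Second, (2.1) and $\beta<2$ give $2\operatorname{Re}\Psi_s(x)\le(1+\eta)\bar\sigma^2x^2+C$ for $s$ within $o(1)$ of $t_0$. So the squared modulus of the last factor is at most

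$$C\exp\Big((1+\eta)\bar\sigma^2\sum_{k\in\mathcal I}y_k^2x_k\Big).$$

Third, we bound $\Pi$ from below. We have

$$\log\frac{r!}{(r-K')!\,r^{K'}}\ge\int_0^{K'}\log(1-x/r)\,dx\ge-\frac{K'^2}r=-o(L).$$

The span $\Delta=s_{K'}-s_1$ satisfies $\Delta\le3b+\sum_kx_k\le3b+4\ell\to0$. Since $\ell\le K/r$, also $r\Delta^2=o(L)$. Using $(1-\Delta)^r\ge e^{-r\Delta-r\Delta^2}$, we obtain

$$\Pi(\mathbf s)\ge n^{-o(1)}r^{K'}e^{-r\sum_kx_k},\qquad\text{and so}\qquad\frac{q_\iota(\mathbf s)}{\Pi(\mathbf s)}\le n^{o(1)}b^{-2}\prod_{k\in\mathcal I}e^{\lambda(y_k)-\bar\sigma^2y_k^2x_k}.$$

By (4.1), the second moment of the contribution of one path is therefore at most

$$n^{o(1)}b^{-2}e^{(1+\eta)D(y)}\prod_{k\in\mathcal I}e^{\lambda(y_k)}\,\mathbb Ee^{\eta\bar\sigma^2y_k^2x_k}.$$

The last expectation equals $(1-\eta\bar\sigma^2y_k^2/R(y_k))^{-1}$. It is at most $e^{2\eta\lambda(y_k)}$, because $x/(1+x)\le\log(1+x)$. With $J(y)\le J(v)$ and (6.1), this gives

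$$\mathbb E|S_\iota-\mathbb ES_\iota|^2\le n^{-1+o(1)}b^{-2}e^{(1+2\eta)J(v)}=O^*(b^8).\tag{6.5}$$

**Step 4. Induction.** By (6.5), we have $|S_\iota-\mathbb ES_\iota|\le b^2$ for both values of $\iota$, outside an event of conditional probability $O^*(b^4)$. In that case (6.3) and (6.4) give

$$\frac1b\Big(1-\frac{S_1}{S_0}\Big)=\Psi_t(z)-\Psi_t(y_{p-1})+O^*(b^\gamma).$$

The factor $P^{\rm out}$, which contains the earlier estimation errors, has cancelled. Each use of (4.3) thus adds an error $O^*(b^\gamma)$, uniformly in the rank.

There are fewer than $r=n^{o(1)}$ ranks. The accumulated error, including that from rounding, is therefore $O^*(b^\gamma)$. This is below $1/10$ for large $n$, so the induction continues.

There are $O^*(b^{-3})$ triples $(t_0,t,z)$, so the total failure probability is $O^*(b)$. By (A3) and (2.1), the extension from the grids adds another $O^*(b^\gamma)$. Since $b^\gamma\le n^{-\gamma\varepsilon/40}$, part (i) follows. ∎

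### 6.2. Proof of Theorem 5.1 (ii)

For the times $T=(T_1,\dots,T_r)$ of one path, put $\Delta_k=T_{k+1}-T_k$ and

$$V(T)=\min_v\Big\{D(v)+\bar\sigma^2\sum_{k=1}^{r-1}\Delta_kv_k^2\Big\},\tag{6.6}$$

where the minimum is over profiles of length $r$ and height $1$.

**Lemma 6.1.** *For all $u>0$ and all integers $N\ge2$,*

$$\mathbb Ee^{-u^2V(T)}\le e\,r^{2N+1/2}\exp\big(-J_*((1-1/N)u)\big).$$

*Proof.* A Poisson process of rate $r$ has exactly $r$ points in $[0,1]$ with probability at least $1/(e\sqrt r)$. Given this event, the points are distributed as $T$. At the price of a factor $e\sqrt r$, we may therefore replace the $\Delta_k$ by independent exponential variables of rate $r$.

The number $u^2V(T)$ is the minimum in (6.6) taken over profiles of height $u$. Put $h=u/N$, and round such a profile down to $\underline v_k=h\lfloor v_k/h\rfloor$. The result is determined by the $N$ intervals $\{k:v_k\ge lh\}$, $1\le l\le N$. So there are at most $r^{2N}$ possible results.

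Let $D_*(\underline v)$ be the infimum of $D(v)$ over the profiles of height $u$ that round to $\underline v$. Then

$$e^{-u^2V(T)}\le\sum_{\underline v}\exp\Big(-D_*(\underline v)-\bar\sigma^2\sum_k\Delta_k\underline v_k^2\Big).$$

With exponential gaps, each summand has expectation $\exp(-D_*(\underline v)-\sum_k\lambda(\underline v_k))$.

If $v$ rounds to $\underline v$, the profile $(v-h)_+$ has height $u-h$, lies below $\underline v$, and satisfies $D((v-h)_+)\le D(v)$. Hence $D_*(\underline v)+\sum_k\lambda(\underline v_k)\ge J_*(u-h)$, which proves the lemma. ∎

Put $u=(1+\varepsilon)u_n$, and fix $\eta\in(0,\frac12)$ so small that

$$(1-\eta)(1-2\eta)(1+\varepsilon)^2\ge(1+\varepsilon/2)^2 .$$

Let $H$ denote the Hellinger distance, with $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We first condition on the times $T$ of one path, and put $T_0=0$.

**Step 1. Reduction to dimension two.** Put $\sigma_1^2=(1-\eta)\bar\sigma^2$. For large $n$, under $\theta_n^\pm$ we may write $X=X(0)+\sigma_1W+\bar X^\pm$. Here $\bar X^\pm$ is an independent Lévy process with exponent $\bar\psi^\pm(z)=\psi^\pm(z)-\sigma_1^2z^2/2$.

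Let $e_j=(\mathbf 1\{k>j\})_{k=1}^r$. The vector of observations is

$$Y=X(0)e_0+G+\sum_{j=0}^{r-1}\xi_j^\pm e_j,$$

where $G=(\sigma_1W(T_k)+U_k)_k$ is Gaussian and $\xi_j^\pm=\bar X^\pm(T_{j+1})-\bar X^\pm(T_j)$. All the terms are independent.

Replace $\xi_j^+$ by $\xi_j^-$ one index at a time. Adding a common independent term does not increase $H$. So the Hellinger distance $H_T$ between the two conditional laws of $Y$ satisfies

$$H_T\le\sum_{j=0}^{r-1}H_j,\tag{6.7}$$

where $H_j$ is the distance between the laws of $X(0)e_0+\xi_j^\pm e_j+G$.

We have $H_0=0$ for large $n$, because the exponents agree on the support of $\mathcal Fg_0$.

For $j\ge1$, generalized least squares gives $G=G_1e_0+G_2e_j+G^\perp$, with $G^\perp$ independent of the Gaussian pair $(G_1,G_2)$. Hence $H_j\le H(p^+,p^-)$, where $p^\pm$ is the density of

$$(X(0)+G_1,\ \xi_j^\pm+G_2).$$

By the Gauss–Markov theorem, $\operatorname{Var}G_1$ is at most the variance of the first coordinate of $G$, so it is bounded. Likewise, $V_j=\operatorname{Var}G_2$ is the minimum of $\operatorname{Var}(c\cdot G)$ over $c\in\mathbb R^r$ with $c\cdot e_0=0$ and $c\cdot e_j=1$. With $v_k=c\cdot e_k$,

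$$\operatorname{Var}(c\cdot G)=\varrho^2\sum_k(v_{k-1}-v_k)^2+\sigma_1^2\sum_k\Delta_kv_k^2,\qquad v_0=v_r=0,\quad v_j=1 .$$

Replace each $v_k$ by the minimum of $(v_l)_+$ over $l$ between $j$ and $k$. This increases neither sum, and it produces a profile of height $1$. Consequently,

$$V_j\ge(1-\eta)V(T),\qquad4\varrho^2/r\le V_j\le2\varrho^2+\bar\sigma^2.\tag{6.8}$$

**Step 2. The two-dimensional bound.** Write $\xi_j^+$ as the sum of two independent terms. The first is compound Poisson, with mean number of jumps $c_n\Delta_j\le1$ and jump density $g$. The second, $\xi'$, is centered and has bounded variance.

The first term has exactly one jump with probability at least $c_n\Delta_j/e$. By (2.2) and Chebyshev's inequality,

$$p^+(x_1,x_2)\ge\frac{c_n\Delta_j}e\,\mathbb E\big[g_0(x_1-G_1)\,g(x_2-G_2-\xi')\big]\ge\frac{c\,c_n\Delta_j}{(1+x_1^\alpha)^2(1+x_2^\alpha)^2}.$$

Since $H^2(p^+,p^-)\le\int(p^+-p^-)^2/p^+$, Plancherel's identity yields

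$$H_j^2\le\frac C{c_n\Delta_j}\sum_{k,l\in\{0,\alpha\}}\|\partial_1^k\partial_2^lf\|_2^2,$$

where $f$ is the Fourier transform of $p^+-p^-$:

$$f(z_1,z_2)=\mathcal Fg_0(z_1)\,\big(e^{-\Delta_j\bar\psi^+(z_2)}-e^{-\Delta_j\bar\psi^-(z_2)}\big)\,e^{-\operatorname{Var}(z_1G_1+z_2G_2)/2}.$$

This function vanishes unless $|z_1|\le2a_0$ and $|z_2|\ge u$. On that set:

- the first factor and its derivatives up to order $\alpha$ are bounded;
- by (A2), the second factor and its derivatives up to order $\alpha$ are bounded by $C\Delta_j|z_2|^C$;
- differentiating the third factor multiplies it by at most $C|z_2|^C$, and $\operatorname{Var}(z_1G_1+z_2G_2)\ge(1-\eta)V_jz_2^2-C$.

Since $1/V_j\le Cr=n^{o(1)}$, it follows that

$$H_j^2\le\frac C{c_n}\int_u^\infty z^Ce^{-(1-\eta)V_jz^2}dz\le n^{o(1)}e^{-(1-2\eta)V_ju^2}.$$

Together with (6.7) and (6.8), this gives, uniformly in $T$,

$$H_T^2\le n^{o(1)}\exp\big(-(1+\varepsilon/2)^2u_n^2\,V(T)\big).\tag{6.9}$$

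**Step 3. Averaging over the design.** The law of $T$ is the same under both models. So the squared Hellinger distance for one path, including its times, is $\mathbb EH_T^2$.

Choose $N$ so large that $(1-1/N)(1+\varepsilon/2)=1+\varepsilon'$ with $\varepsilon'>0$. By (6.9), Lemma 6.1 and Proposition 3.3,

$$\mathbb EH_T^2\le n^{o(1)}e^{-J_*((1+\varepsilon')u_n)}\le n^{-1-\varepsilon'+o(1)}.$$

For $n$ independent paths, the squared Hellinger distance is at most $n\,\mathbb EH_T^2$, which tends to zero. The total variation distance is at most the Hellinger distance, and part (ii) follows. ∎
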